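\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Combinatorial Stochastic-Sieve Bandit:\\
No $1-1/e$ Loss on Undirected Networks of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose a stochastic-sieve bandit (SSB) algorithm for online influence maximization in which the agent seeds at most $k$ nodes per round and observes one noisy number. Full-bandit algorithms that rely only on submodularity cannot guarantee more than a $1-1/e$ fraction of the optimum at polynomial horizons. We show that this loss disappears under the independent cascade model on undirected networks. With $n$ base arms, the regret of SSB against the \emph{true optimum} is at most $\epsilon T+n^{\mathcal{O}(\epsilon^{-1}\log^2(1/\epsilon))}$. The bound holds for every budget $k$, every graph and all edge probabilities, none of which are estimated. It does not depend on the size of the network, provided that the agent can seed random members of the audience. The proof rests on a percolation inequality showing that a few random seeds give the overlap among the remaining seeds an exponential tail. We also show that, when some nodes are not arms, no algorithm has regret $\mathrm{poly}(n)\sqrt{T}$.
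\end{abstract}

\section{Introduction}

In a combinatorial multi-armed bandit problem, an agent repeatedly selects up to $k$ of $n$ base arms and collects a joint random reward. Under \emph{full-bandit feedback}, that reward is all it sees. A standard application is social influence maximization \citep{kempe}. The arms are people, the selected set starts a cascade, and the reward is the fraction of the audience reached. A marketer can usually measure this total, but can rarely see who influenced whom.

Expected influence is monotone and submodular, and the full-bandit literature is built on these two properties. \citet{nie} analyzed an explore-then-commit greedy algorithm. \citet{fourati} combined it with the random subsampling of \citet{mirza}, and their stochastic-greedy bandit has $(1-1/e)$-regret $\tilde{\mathcal{O}}(n^{1/3}k^{2/3}T^{2/3})$. They target large values of $n$ and $k$, and they test the algorithm on independent cascades in an undirected friendship network.

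A $(1-1/e)$-regret bound allows the agent to lose about $37\%$ of the optimal reward in every round. For general submodular rewards this cannot be avoided at polynomial horizons, because a better ratio requires superpolynomially many evaluations, even without noise and with unlimited computation \citep{nw,vondrak}. Treating each set as a separate arm removes the loss, but needs a horizon of order $\binom nk$. This leads to our question: \emph{on the networks that motivate the problem, can an agent that sees only its total reward approach the true optimum within a polynomial horizon, however large $k$ is?}

We show that it can. Random arms again play a central part, but we use them in a different way: they stay in the solution. The value of a large set can be computed from the values of small subsets by inclusion--exclusion, unless some clusters of the network contain very many seeds. In an undirected network, a cluster that contains many useful seeds tends to be large, so a random seed is likely to reach it. Exchanging a few seeds for random ones therefore removes the troublesome clusters from the calculation.

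\subsection{Contributions}

\begin{itemize}
\item We introduce the stochastic-sieve bandit (SSB). It explores a fixed list of actions, each made of a bounded number of chosen arms and some random seeds. It then commits to the action with the best estimated lower bound on its value. It never exceeds the budget $k$.

\item We prove that its regret against the true optimum is at most $\epsilon T+n^{\mathcal{O}(\epsilon^{-1}\log^2(1/\epsilon))}$ (Theorem~\ref{thm:main}). At horizon $T=n^a$, the regret per round is $\mathcal{O}(\log^2(a)/a)$, uniformly in $k$. One bit of feedback per round suffices, and the network may contain arbitrarily many nodes that are not arms. To our knowledge, this is the first guarantee of this kind.

\item We prove an overlap inequality for bond percolation on arbitrary finite graphs (Lemma~\ref{lem:overlap}). It needs no bound on the degrees and no assumption of subcriticality.

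\item We show that, as $T\to\infty$, the minimax regret over the same class is $\Omega\big(\binom{n-1}{k-1}^{1/2}\sqrt T\big)$ (Theorem~\ref{thm:lower}). The class thus has at least $\binom{n-1}{k-1}$ degrees of freedom that matter for regret, although polynomially many rounds suffice for any fixed accuracy.
\end{itemize}

These results are statistical. The commit step of SSB is an exhaustive search, and the exponent is too large for practical use.

\subsection{Related Work}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Reference & Rewards & Feedback & Benchmark & Regret\\
\midrule
\citet{wang} & cascade & edge states & OPT & $\mathrm{poly}(|V|)\sqrt T$\\
\citet{zhang} & cascade & activation times & OPT & $\mathrm{poly}(|V|,1/\gamma)\sqrt T$\\
\citet{fourati} & submodular & reward & $(1-1/e)$OPT & $n^{1/3}k^{2/3}T^{2/3}$\\
\citet{audibert} & monotone & reward & OPT & $\binom nk^{1/2}\sqrt T$\\
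SSB (this paper) & undirected cascade & reward & OPT & $\epsilon T+n^{\tilde{\mathcal{O}}(1/\epsilon)}$\\
\bottomrule
\end{tabular}
\caption{Selected regret bounds, without logarithmic factors. Here $|V|$ is the size of the network, and $\gamma$ is a lower bound on the probability that a node resists all of its neighbors. Rows with benchmark OPT use exact offline optimization.}
\label{tab:related}
\end{table}

Table~\ref{tab:related} lists the closest guarantees. For submodular rewards, \citet{tajdini} study minimax regret against a robust greedy benchmark. More recent work improves efficiency or treats matroid constraints, and also uses an approximate benchmark \citep{aggarwal,nikolaou,wan}.

Algorithms designed for cascades use richer observations, such as the states of edges \citep{wen,wang} or the activation times of nodes \citep{zhang}. They estimate the edge probabilities, and their bounds grow with the network. \citet{eckles} obtain $(1-1/e)$-approximations with additive error from queries that reveal edges or adopters. For a known undirected network, \citet{khanna} show that greedy beats $1-1/e$ by a small constant, and that the problem remains APX-hard; see also \citet{tao}. Our result shows that, for additive error, the number of evaluations is not an obstacle.

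We borrow several ideas. Writing influence through the cluster of a random node is due to \citet{borgs}. \citet{akbarpour} use the fact that random seeds find large components. Approximating the probability of a union by a low-degree polynomial goes back to \citet{linial}, who show that degree of order $\sqrt k$ is needed for $k$ arbitrary events. Our degree is independent of $k$. Bounding an indicator by a square is the device of Selberg's sieve, and our polynomial is of Meixner type. Lemma~\ref{lem:overlap} uses a ghost field, as in \citet{aizenman}, and the conditional correlation inequality of \citet{bhk}. We apply the latter in the manner of \citet[Lemma~1]{kozma}.

\section{Problem Statement}\label{sec:problem}

Let $G=(V,E)$ be a finite undirected graph in which each edge $e$ is open independently with probability $p_e\in[0,1]$. The connected components of the open edges are called \emph{clusters}. For $A\subseteq V$, let $C(A)$ be the union of the clusters that meet $A$. An independent cascade with symmetric probabilities tests each edge at most once, so the set it activates from $A$ has the law of $C(A)$. The \emph{audience} is a probability distribution $\mu$ on $V$, and the influence of $A$ is
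\[
f(A)=\E\big[\mu(C(A))\big]\in[0,1].
\]

The agent is given a set $\Omega\subseteq V$ of $n\ge2$ base arms and a budget $1\le k\le n$. It knows neither the graph nor the edge probabilities. An \emph{action} is a pair $(S,b)$, where $S\subseteq\Omega$, $b\ge0$ is an integer and $|S|+b\le k$. The action seeds $S$ together with $b$ fresh independent draws $z_1,\dots,z_b$ from $\mu$. Its value is
\[
F(S,b)=\E\big[f(S\cup\{z_1,\dots,z_b\})\big].
\]
In round $t$, the agent plays an action and observes only a reward $Y_t\in[0,1]$. Given the past, the law of $Y_t$ depends only on the action, and its mean is the value of the action. The reward may be the realized spread, or a single bit with the right mean. With $S^\star\in\argmax_{S\subseteq\Omega,\,|S|\le k}f(S)$, the regret is
\[
\mathcal{R}(T)=Tf(S^\star)-\sum_{t=1}^TY_t .
\]
The benchmark carries no approximation factor.

If $\Omega=V$ and $\mu$ is uniform, an action is simply a randomized choice of at most $k$ base arms. This is the influence maximization problem of \citet{fourati}, with no additional power given to the agent. The general model also covers a short list $\Omega$ of candidates inside a much larger network. There the agent must be able to seed a random member of the audience, but it need not learn who that member is.

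We will use one identity throughout. Draw $w\sim\mu$ independently of the edges, let $R=C(\{w\})$, and put
\[
N_S=|R\cap S|,\qquad \rho_b=(1-\mu(R))^b ,
\]
with $\rho_0=1$. The node $w$ stays inactive exactly when no seed lies in $R$. Hence
\begin{equation}\label{eq:F}
1-F(S,b)=\E\big[\rho_b\,\one\{N_S=0\}\big].
\end{equation}

\section{Proposed Algorithm}

SSB is given in Algorithm~\ref{alg:ssb}. It takes an accuracy parameter $\epsilon\in(0,1/2]$ and sets
\begin{equation}\label{eq:params}
\delta=\frac{\epsilon}{\log(e/\epsilon)},\qquad
r=\left\lceil\frac{\log(2/\epsilon)}{\delta}\right\rceil,\qquad d=2r-2 .
\end{equation}
Logarithms are natural. Note that $d\ge r\ge 2/\epsilon$ and $d=\mathcal{O}(\epsilon^{-1}\log^2(1/\epsilon))$.

The algorithm replaces the indicator in \eqref{eq:F} by $q(N_S)^2$, where $q$ is the following polynomial of degree $r-1$:
\begin{equation}\label{eq:q}
q(x)=\frac{1}{e^{\delta r}-1}\sum_{i=1}^{r}\binom ri(e^\delta-1)^i\,(-1)^{i-1}\binom{x-1}{i-1}.
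\end{equation}
Lemma~\ref{lem:poly} in the Appendix shows that, for every integer $j\ge1$,
\begin{equation}\label{eq:qprops}
q(0)=1,\qquad |q(j)|\le j^{\,r-1},\qquad e^{-\delta j}q(j)^2\le\epsilon .
\end{equation}
For $0\le s\le k$ and $0\le j\le d$, define the weights
\[
\lambda_{s,j}=
\begin{cases}
\one\{j=s\} & \text{if } s\le d,\\[2pt]
\sum_{i=0}^{j}(-1)^{j-i}\binom ji\,q(s-i)^2 & \text{if } s>d.
\end{cases}
\]
The \emph{score} of an action is
\begin{equation}\label{eq:L}
L(S,b)=1-\sum_{A\subseteq S,\ |A|\le d}\lambda_{|S|,|A|}\,\big(1-F(A,b)\big).
\end{equation}
It involves only actions with at most $d$ chosen arms. These are feasible whenever $(S,b)$ is feasible, and SSB explores all of them.

\begin{algorithm}[t]
\caption{SSB}\label{alg:ssb}
\begin{algorithmic}
\Require base arms $\Omega$, budget $k$, accuracy $\epsilon$
\State Set $\delta,r,d$ as in \eqref{eq:params}
\State $\mathcal{A}\gets\{(A,b):A\subseteq\Omega,\ |A|\le d,\ |A|+b\le k\}$
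\State $\Lambda\gets k^d(2k+1)^d$, \quad $m\gets\big\lceil\Lambda^2\log(2|\mathcal{A}|/\epsilon)/(2\epsilon^2)\big\rceil$
\For{$(A,b)\in\mathcal{A}$}
  \State Play $(A,b)$ for $m$ rounds and record the mean reward $\bar F(A,b)$
\EndFor
\State Define $\bar L$ by \eqref{eq:L} with $\bar F$ in place of $F$
\State $(\hat S,\hat b)\gets\argmax_{|S|+b\le k}\bar L(S,b)$
\State Play $(\hat S,\hat b)$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

The score never exceeds the value, but it can be far smaller, because $q(N_S)^2$ is huge when many seeds share a cluster. SSB does not need accurate scores for all actions. It needs one nearly optimal action with an accurate score, and the next section shows that such an action always exists.

\section{Regret Analysis}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for every instance of the problem in Section~\ref{sec:problem}, every $\epsilon\in(0,1/2]$ and every horizon $T$, SSB satisfies
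\[
\E[\mathcal{R}(T)]\le 7\epsilon T+n^{\,c\,\epsilon^{-1}\log^2(1/\epsilon)} .
\]
In particular, if $T=n^a$ with $a\ge2$, a choice of $\epsilon$ that depends only on $a$ gives $\E[\mathcal{R}(T)]=\mathcal{O}(T\log^2(a)/a)$.
\end{theorem}

Let $\mathrm{rad}=\epsilon/\Lambda$, and define the clean event
\[
\mathcal{E}=\bigcap_{(A,b)\in\mathcal{A}}\big\{|\bar F(A,b)-F(A,b)|\le\mathrm{rad}\big\}.
\]
By Lemma~\ref{lem:clean} in the Appendix, $\P(\mathcal{E})\ge1-\epsilon$. We first relate scores to values.

\begin{lemma}\label{lem:score}
Let $(S,b)$ be an action. If $|S|\le d$, then $L(S,b)=F(S,b)$. Otherwise,
\begin{equation}\label{eq:gap}
F(S,b)-L(S,b)=\E\big[\rho_b\,q(N_S)^2\,\one\{N_S\ge1\}\big]\ge0 .
\end{equation}
In both cases, $|\bar L(S,b)-L(S,b)|\le\epsilon$ under $\mathcal{E}$.
\end{lemma}

\begin{proof}
Let $s=|S|$. For $s\le d$ both claims are immediate, so let $s>d$. The polynomial $y\mapsto q(s-y)^2$ has degree $d$, and $\lambda_{s,j}$ is its $j$th forward difference at $0$. Newton's formula gives $q(s-y)^2=\sum_{j=0}^d\lambda_{s,j}\binom yj$. Take $y=s-N_S$. Then $\binom yj$ counts the subsets of $S$ of size $j$ that miss $R$, so
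\[
q(N_S)^2=\sum_{A\subseteq S,\ |A|\le d}\lambda_{s,|A|}\,\one\{N_A=0\}.
\]
Multiplying by $\rho_b$ and taking expectations gives $1-L(S,b)=\E[\rho_b\,q(N_S)^2]$, by \eqref{eq:F}. Since $q(0)=1$, subtracting \eqref{eq:F} yields \eqref{eq:gap}.

By \eqref{eq:qprops}, $|\lambda_{s,j}|\le2^jk^d$. The absolute values of the coefficients in \eqref{eq:L} therefore sum to at most $k^d\sum_{j=0}^d(2k)^j\le\Lambda$. Under $\mathcal{E}$, the estimation error is at most $\Lambda\cdot\mathrm{rad}=\epsilon$.
\end{proof}

Call an action $(S,b)$ \emph{lean} if $b\ge1$ and
\[
F(S,b)-F(S\setminus\{x\},b)\ge\frac{\delta}{b}\qquad\text{for every }x\in S .
\]
This condition concerns one seed at a time. The next lemma shows that it controls overlaps of every order.

\begin{lemma}[Overlap inequality]\label{lem:overlap}
If $(S,b)$ is lean, then for every integer $j\ge1$,
\[
\E\big[\rho_b\,\one\{N_S=j\}\big]\le e^{-\delta j}\,\P(N_S=j).
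\]
\end{lemma}

\begin{proof}
Fix a nonempty set $X\subseteq S$ and let $Z=S\setminus X$. Write $X\nleftrightarrow Z$ for the event that no cluster meets both sets. Define
\[
D=\E\big[\rho_b\,\one\{R\cap X\ne\emptyset,\ R\cap Z=\emptyset\}\big].
\]
By \eqref{eq:F}, $F(S,b)-F(S\setminus\{x\},b)=\E[\rho_b\one\{R\cap S=\{x\}\}]$. The events $\{R\cap S=\{x\}\}$ for $x\in X$ are disjoint, and each is contained in the event that defines $D$. Since the action is lean,
\begin{equation}\label{eq:D}
bD\ge\delta|X|.
\end{equation}

\emph{Step 1: given $X\nleftrightarrow Z$, the set $C(X)$ is unlikely to be small.} For $t\in[0,b]$, let
\[
\phi(t)=\E\big[e^{-t\mu(C(X))}\,\one\{X\nleftrightarrow Z\}\big].
\]
Let $B_t$ contain each node $v$ with probability $1-e^{-t\mu(v)}$, independently of the other nodes and of the edges. A fixed set $A$ misses $B_t$ with probability $e^{-t\mu(A)}$. Put $H=C(Z\cup B_t)$. Then $H$ misses $X$ exactly when $C(X)$ misses $Z\cup B_t$. Therefore
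\begin{equation}\label{eq:phi}
\phi(t)=\P(H\cap X=\emptyset),\qquad
-\phi'(t)=\E\big[\mu(C(X)\setminus H)\,\one\{H\cap X=\emptyset\}\big].
\end{equation}

For $W\subseteq V$, let $\psi(W)$ be the expected $\mu$-mass reached from $X\setminus W$ by percolation on the subgraph induced by $V\setminus W$. This function is nonincreasing in $W$. The event $\{H=W\}$ is determined by $B_t$ and the edges that touch $W$, and on this event all edges leaving $W$ are closed. The other edges keep their original law, so
\[
\E\big[\mu(C(X)\setminus H)\mid H\big]=\psi(H).
\]
The set $H$ can only grow when an edge is opened or a node is added to $B_t$. Hence $\psi(H)$ and $\one\{H\cap X=\emptyset\}$ are both nonincreasing functions of independent variables. Harris's inequality (Lemma~\ref{lem:corr}(a)) and \eqref{eq:phi} give
\[
-\phi'(t)=\E\big[\psi(H)\,\one\{H\cap X=\emptyset\}\big]\ge\E[\psi(H)]\,\phi(t).
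\]
A node lies in $C(X)\setminus H$ exactly when its cluster meets $X$ and misses $Z\cup B_t$. Since $e^{-t\mu(R)}\ge e^{-b\mu(R)}\ge\rho_b$,
\[
\E[\psi(H)]=\E\big[e^{-t\mu(R)}\,\one\{R\cap X\ne\emptyset,\ R\cap Z=\emptyset\}\big]\ge D .
\]
Thus $\phi'\le-D\phi$ on $[0,b]$. With \eqref{eq:D}, this gives
\begin{equation}\label{eq:step1}
\phi(b)\le e^{-\delta|X|}\phi(0).
\end{equation}

\emph{Step 2: the bound survives when $X$ is required to lie in one cluster.} Fix $v\in V$, and let $J$ be the event that all nodes of $X\cup\{v\}$ lie in one cluster. Then
\[
\{C(\{v\})\cap S=X\}=J\cap\{X\nleftrightarrow Z\},
\]
and $C(\{v\})=C(X)$ on this event. Regard $\one_J$ and $e^{-b\mu(C(X))}$ as functions of the set of open edges reachable from $X$. The first is nondecreasing and the second is nonincreasing. If $\phi(0)=\P(X\nleftrightarrow Z)>0$, Lemma~\ref{lem:corr}(b) gives
\[
\E\big[e^{-b\mu(C(X))}\one_J\mid X\nleftrightarrow Z\big]\le\frac{\phi(b)}{\phi(0)}\,\P(J\mid X\nleftrightarrow Z).
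\]
Multiplying by $\phi(0)$ and applying \eqref{eq:step1}, we obtain
\[
\E\big[e^{-b\mu(C(\{v\}))}\,\one\{C(\{v\})\cap S=X\}\big]\le e^{-\delta|X|}\,\P\big(C(\{v\})\cap S=X\big).
\]
If $\phi(0)=0$, both sides vanish. To finish, average over $v\sim\mu$, use $\rho_b\le e^{-b\mu(R)}$, and sum over all $X\subseteq S$ of size $j$.
\end{proof}

An optimal set need not give a lean action. We can make it lean by exchanging its least useful seeds for random ones.

\begin{lemma}[Exchange]\label{lem:exchange}
If $k\ge1/\epsilon$, there is a lean action $(S,b)$ with $F(S,b)\ge f(S^\star)-3\epsilon$.
\end{lemma}

\begin{proof}
By monotonicity, we may assume that $|S^\star|=k$. Let $b_0=\lceil\epsilon k\rceil$, so that $1\le b_0\le2\epsilon k\le k$. If $R$ meets $S^\star$, then it meets a uniformly random subset of $S^\star$ of size $k-b_0$ with probability at least $1-b_0/k$. Hence some subset $S_0$ of this size satisfies
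\[
F(S_0,b_0)\ge f(S_0)\ge f(S^\star)-2\epsilon .
\]
Start from $(S_0,b_0)$. While the current action $(S,b)$ is not lean, choose $x\in S$ with $F(S,b)-F(S\setminus\{x\},b)<\delta/b$ and move to $(S\setminus\{x\},b+1)$. This preserves $|S|+b=k$. It lowers the value by less than $\delta/b$, because $F$ is nondecreasing in $b$. The process stops at a lean action, at the latest when $S=\emptyset$. Its total loss is at most
\[
\delta\sum_{b=b_0}^{k-1}\frac1b\le\delta\Big(1+\log\frac{k}{b_0}\Big)\le\delta\log\frac e\epsilon=\epsilon .\qedhere
\]
\end{proof}

The three lemmas bound the value of the action that SSB exploits.

\begin{corollary}\label{cor:commit}
Under the clean event $\mathcal{E}$, we have $F(\hat S,\hat b)\ge f(S^\star)-6\epsilon$.
\end{corollary}

\begin{proof}
We first find an action $(S,b)$ with $L(S,b)\ge f(S^\star)-4\epsilon$. If $k\le d$, take $(S^\star,0)$. Otherwise $k\ge1/\epsilon$, and we take the action of Lemma~\ref{lem:exchange}. If it has $|S|\le d$, its score equals its value. If not, then \eqref{eq:gap}, Lemma~\ref{lem:overlap} and \eqref{eq:qprops} give
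\[
F(S,b)-L(S,b)\le\sum_{j\ge1}q(j)^2e^{-\delta j}\,\P(N_S=j)\le\epsilon .
\]
So the required action exists in every case. By Lemma~\ref{lem:score} and the choice of $(\hat S,\hat b)$,
\[
F(\hat S,\hat b)\ge L(\hat S,\hat b)\ge\bar L(\hat S,\hat b)-\epsilon\ge\bar L(S,b)-\epsilon\ge L(S,b)-2\epsilon\ge f(S^\star)-6\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Exploration lasts $T_0=m|\mathcal{A}|$ rounds, and each round has regret at most $1$. If $T\le T_0$, the regret is at most $T_0$. Otherwise, Corollary~\ref{cor:commit} gives
\[
\E[\mathcal{R}(T)]\le\underbrace{T_0}_{\text{exploration}}+\underbrace{6\epsilon T+\P(\bar{\mathcal{E}})\,T}_{\text{exploitation}}\le T_0+7\epsilon T .
\]
We have $|\mathcal{A}|\le(n+1)^{d+1}$, $\Lambda\le(3n^2)^d$ and $1/\epsilon\le d$. Since $n\ge2$, it follows that $T_0=n^{\mathcal{O}(d)}$. This proves the first bound, and we may assume $c\ge2$.

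Now let $T=n^a$ and take $\epsilon=2c\log^2(a)/a$, so that $\epsilon\ge1/a$. If $\epsilon>1/2$, the second bound follows from $\E[\mathcal{R}(T)]\le T$, which holds for any choice of the parameter. Otherwise $\log(1/\epsilon)\le\log a$, and the last term of the first bound is at most $n^{a/2}\le2^{-a/2}T=\mathcal{O}(T/a)$.
\end{proof}

\begin{remark}
The exploration list does not depend on the observations or on $T$. Thus one batch of $n^{\tilde{\mathcal{O}}(1/\epsilon)}$ noisy evaluations finds an $\mathcal{O}(\epsilon)$-optimal action. For general monotone submodular functions, one batch of polynomially many exact evaluations cannot give any constant ratio \citep{balkanski}.
\end{remark}

\begin{remark}
The argument extends to any downward-closed family $\mathcal{I}$ of subsets of $\Omega$ of size at most $k$, if the agent may add $b=\lceil\epsilon k\rceil$ random seeds to each set in $\mathcal{I}$. Keep $b$ fixed and take $\delta=\epsilon^2$. In place of Lemma~\ref{lem:exchange}, delete seeds from the best set in $\mathcal{I}$ until the action is lean. This costs at most $k\delta/b\le\epsilon$. The regret against that set is then at most $7\epsilon T+n^{\mathcal{O}(\epsilon^{-2}\log(1/\epsilon))}$.
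\end{remark}

\begin{remark}
Symmetry is essential in Lemma~\ref{lem:overlap}. In an undirected network, the nodes that can influence $w$ are also the nodes that $w$ influences. In a directed network, the set of nodes that can influence $w$ may contain many useful seeds and almost none of the audience, so random seeds do not reach it.
\end{remark}

\section{A Lower Bound at Long Horizons}

One might hope to replace the bound of Theorem~\ref{thm:main} by $\mathrm{poly}(n)\sqrt T$. This is impossible for the class of Section~\ref{sec:problem}. At long horizons, treating each set as a separate arm is optimal up to a factor $\mathcal{O}(\sqrt{n/k})$.

\begin{theorem}\label{thm:lower}
Let $2\le k<n$ and $K=\binom{n-1}{k-1}$. For all sufficiently large $T$, depending on $n$ and $k$, every algorithm has $\E[\mathcal{R}(T)]\ge\sqrt{KT}/32$ on some instance with $n$ arms, budget $k$ and Bernoulli rewards.
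\end{theorem}

\begin{proof}
\emph{The network.} Write $\Omega=\{u_0\}\cup\Omega'$, where $u_0$ is isolated and $|\Omega'|=n-1$. Let $\mathcal{B}$ be the family of nonempty subsets of $\Omega'$ of size at most $k-1$. Add a node $g$, and a node $x_A$ for each $A\in\mathcal{B}$. Join $x_A$ to each member of $A$ with probability $\theta\in(0,1)$, and to $g$ with probability $p_A$. For $S\subseteq\Omega'$, let $h_S(p)=\P(g\in C(S))$, a polynomial in $p=(p_A)_{A\in\mathcal{B}}$.

Let $\P_0$ denote percolation at $p=0$. For $S,A\in\mathcal{B}$, inclusion--exclusion gives
\[
\frac{\partial h_S}{\partial p_A}(0)=\P_0\big(x_A\in C(S)\big)=\sum_{\emptyset\ne B\subseteq S}(-1)^{|B|+1}\,\P_0\big(B\subseteq C(\{x_A\})\big).
\]
The matrix $\big((-1)^{|B|+1}\one\{B\subseteq S\}\big)_{S,B}$ is triangular and invertible. Connecting $x_A$ to all of $B$ takes at least $|B|$ open edges. Exactly $|B|$ edges suffice only if they form the star from $x_A$ to $B$, which exists only when $B\subseteq A$. So, as $\theta\to0$,
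\[
\theta^{-|B|}\,\P_0\big(B\subseteq C(\{x_A\})\big)\to\one\{B\subseteq A\},
\]
and the limit is another invertible matrix. Fix $\theta$ small enough that the Jacobian of $p\mapsto(h_S)_{S\in\mathcal{B}}$ is invertible at $0$. By continuity, it is also invertible at a point $p^0$ whose coordinates all equal a small positive number. At $p^0$, the value $h_S$ depends only on $|S|$, and it increases strictly with $|S|$.

\emph{The audience.} Let $\mu(u_0)=1/2$ and $\mu(g)=\eta$, and spread the remaining mass evenly over $M$ new isolated nodes. Call the $K$ actions $(\{u_0\}\cup S,0)$ with $S\subseteq\Omega'$ and $|S|=k-1$ \emph{main}. At $p^0$, they share the value $1/2+\eta h_S$. Any other action containing $u_0$ uses a set $S'\subseteq\Omega'$ of at most $k-2$ arms, and has value at most $1/2+\eta(h_{S'}+k\eta)+k/M$. An action without $u_0$ has value at most $1/2-2^{-k-1}+\eta+k/M$. Choose $\eta\le1/16$ small and then $M$ large. The main actions are then optimal, and all others are suboptimal by at least some $\kappa>0$. Every action has value in $(0,1)$, except $(\emptyset,0)$, whose value is always $0$.

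\emph{Change of measure.} We follow the standard argument \citep[Chapter~15]{lattimore}. Suppose that the expected regret at $p^0$ is at most $\sqrt{KT}$, since otherwise we are done. Then the expected number of rounds spent on actions that are not main is at most $\sqrt{KT}/\kappa$. Some main action $\alpha$ is played at most $T/K$ times in expectation.

Let $\Delta=\frac18\sqrt{K/T}$. For large $T$, the inverse function theorem gives a valid parameter $p^1=p^0+\mathcal{O}(\Delta)$ that raises the value of $\alpha$ by exactly $\Delta$ and leaves the other main actions unchanged. The remaining values move by $\mathcal{O}(\Delta)$, with constants independent of $T$. Since the value of $\alpha$ at $p^0$ lies in $[1/2,9/16]$, the relative entropy of the history under $p^0$ with respect to $p^1$ is at most
\[
5\Delta^2\,\frac TK+\mathcal{O}(\Delta^2\sqrt T)=\frac5{64}+o(1)\le\frac18 .
\]
By Pinsker's inequality and $K\ge2$, under $p^1$ the action $\alpha$ is played at most $T/K+T/4\le3T/4$ times in expectation. Every other action loses at least $\Delta$ there. The expected regret at $p^1$ is therefore at least $\Delta T/4=\sqrt{KT}/32$.
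\end{proof}

\section{Conclusion}

On undirected networks, an agent that sees only its total reward can come within any fixed additive error of the optimal influence in polynomially many rounds. The polynomial depends on neither the budget nor the size of the network. The factor $1-1/e$ in earlier full-bandit guarantees is therefore not a statistical limit for this application.

Our results leave several gaps. We do not know whether the exponent must grow as $\epsilon\to0$, and Theorem~\ref{thm:lower} does not decide this. That theorem also uses nodes outside $\Omega$, so it says nothing about the case $\Omega=V$. Finally, our error is additive, so the guarantee is informative only when the optimal seeds reach a non-negligible fraction of the audience.

\begin{thebibliography}{99}\small

\bibitem[Aggarwal(2026)]{aggarwal}
V.~Aggarwal. Adversarial resilience of Poisson-process submodular maximization over matroids, and full-bandit learning. arXiv:2608.12134, 2026.

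\bibitem[Aizenman and Barsky(1987)]{aizenman}
M.~Aizenman and D.~J. Barsky. Sharpness of the phase transition in percolation models. \emph{Communications in Mathematical Physics}, 108, 1987.

\bibitem[Akbarpour et~al.(2018)]{akbarpour}
M.~Akbarpour, S.~Malladi, and A.~Saberi. Diffusion, seeding, and the value of network information. In \emph{EC}, 2018.

\bibitem[Audibert and Bubeck(2009)]{audibert}
J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Balkanski and Singer(2018)]{balkanski}
E.~Balkanski and Y.~Singer. The adaptive complexity of maximizing a submodular function. In \emph{STOC}, 2018.

\bibitem[van den Berg et~al.(2006)]{bhk}
J.~van den Berg, O.~H\"aggstr\"om, and J.~Kahn. Some conditional correlation inequalities for percolation and related processes. \emph{Random Structures \& Algorithms}, 29, 2006. arXiv:math/0408176.

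\bibitem[Borgs et~al.(2014)]{borgs}
C.~Borgs, M.~Brautbar, J.~Chayes, and B.~Lucier. Maximizing social influence in nearly optimal time. In \emph{SODA}, 2014.

\bibitem[Eckles et~al.(2019)]{eckles}
D.~Eckles, H.~Esfandiari, E.~Mossel, and M.~A. Rahimian. Seeding with costly network information. arXiv:1905.04325, 2019.

\bibitem[Fourati et~al.(2024)]{fourati}
F.~Fourati, C.~J. Quinn, M.-S. Alouini, and V.~Aggarwal. Combinatorial stochastic-greedy bandit. In \emph{AAAI}, 2024. arXiv:2312.08057.

\bibitem[Harris(1960)]{harris}
T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 1960.

\bibitem[Kempe et~al.(2003)]{kempe}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.

\bibitem[Khanna and Lucier(2014)]{khanna}
S.~Khanna and B.~Lucier. Influence maximization in undirected networks. In \emph{SODA}, 2014.

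\bibitem[Kozma and Nitzan(2024)]{kozma}
G.~Kozma and S.~Nitzan. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397, 2024.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Linial and Nisan(1990)]{linial}
N.~Linial and N.~Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 10, 1990.

\bibitem[Mirzasoleiman et~al.(2015)]{mirza}
B.~Mirzasoleiman, A.~Badanidiyuru, A.~Karbasi, J.~Vondr\'ak, and A.~Krause. Lazier than lazy greedy. In \emph{AAAI}, 2015.

\bibitem[Nemhauser and Wolsey(1978)]{nw}
G.~L. Nemhauser and L.~A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Mathematics of Operations Research}, 3, 1978.

\bibitem[Nie et~al.(2022)]{nie}
G.~Nie, M.~Agarwal, A.~K. Umrawal, V.~Aggarwal, and C.~J. Quinn. An explore-then-commit algorithm for submodular maximization under full-bandit feedback. In \emph{UAI}, 2022.

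\bibitem[Nikolaou and Terzi(2026)]{nikolaou}
I.~Nikolaou and E.~Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.

\bibitem[Schoenebeck and Tao(2019)]{tao}
G.~Schoenebeck and B.~Tao. Influence maximization on undirected graphs: Towards closing the $(1-1/e)$ gap. In \emph{EC}, 2019.

\bibitem[Tajdini et~al.(2024)]{tajdini}
A.~Tajdini, L.~Jain, and K.~Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. In \emph{NeurIPS}, 2024. arXiv:2310.18465.

\bibitem[Vondr\'ak(2013)]{vondrak}
J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing}, 42, 2013.

\bibitem[Wan and Zhang(2026)]{wan}
Z.~Wan and Z.~Zhang. Bandit submodular maximization under matroid constraints: Learning compressed exchange policy. arXiv:2608.24627, 2026.

\bibitem[Wang and Chen(2017)]{wang}
Q.~Wang and W.~Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In \emph{NeurIPS}, 2017.

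\bibitem[Wen et~al.(2017)]{wen}
Z.~Wen, B.~Kveton, M.~Valko, and S.~Vaswani. Online influence maximization under independent cascade model with semi-bandit feedback. In \emph{NeurIPS}, 2017. arXiv:1605.06593.

\bibitem[Zhang et~al.(2022)]{zhang}
Z.~Zhang, W.~Chen, X.~Sun, and J.~Zhang. Online influence maximization under the independent cascade model with node-level feedback. arXiv:2109.06077, revised version of a paper in \emph{AAAI}, 2022.

\end{thebibliography}

\appendix
\section{Lemmas and Proofs}

We use two published correlation inequalities.

\begin{lemma}\label{lem:corr}
\begin{enumerate}
\item[(a)] \citep{harris} If $g_1$ and $g_2$ are nonincreasing functions of finitely many independent Bernoulli variables, then $\E[g_1g_2]\ge\E[g_1]\E[g_2]$.
\item[(b)] \citep[Theorem~2.1, for independent edges]{bhk} Consider bond percolation on a finite graph. Let $X$ and $Z$ be disjoint sets of nodes with $\P(X\nleftrightarrow Z)>0$, and let $\mathcal{C}_X$ be the set of edges on open paths that start in $X$. If $g_1$ is a nondecreasing function of $\mathcal{C}_X$ and $g_2$ is a nonincreasing function of $\mathcal{C}_X$, then
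\[
\E[g_1g_2\mid X\nleftrightarrow Z]\le\E[g_1\mid X\nleftrightarrow Z]\;\E[g_2\mid X\nleftrightarrow Z].
\]
\end{enumerate}
\end{lemma}

Part (b) is the cited theorem applied to $g_1$ and $-g_2$. It is stated there for edge probabilities in $(0,1)$ and extends to $[0,1]$ by continuity. For $Z=\emptyset$, it follows from part (a).

\begin{lemma}\label{lem:poly}
The polynomial \eqref{eq:q} satisfies \eqref{eq:qprops}.
\end{lemma}

\begin{proof}
The numbers $\binom ri(e^\delta-1)^i/(e^{\delta r}-1)$, for $1\le i\le r$, are positive and sum to one. So $q$ is a convex combination of the polynomials $(-1)^{i-1}\binom{x-1}{i-1}$. Each of these equals $1$ at $x=0$, and has absolute value at most $j^{r-1}$ at an integer $j\ge1$. This proves the first two properties.

For the third, consider the function
\[
\Phi(z)=\Big(\frac{1-e^\delta z}{1-z}\Big)^r=\Big(1-(e^\delta-1)\frac{z}{1-z}\Big)^r,\qquad|z|<1 .
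\]
For $i,j\ge1$, the coefficient of $z^j$ in $(z/(1-z))^i$ is $\binom{j-1}{i-1}$. Hence the coefficient of $z^j$ in $\Phi$ is $-(e^{\delta r}-1)\,q(j)$. On the circle $|z|=e^{-\delta/2}$,
\[
|1-e^\delta z|^2=1-2e^\delta\operatorname{Re}z+e^\delta=e^\delta|1-z|^2 ,
\]
so $|\Phi(z)|=e^{\delta r/2}$. Cauchy's estimate gives $(e^{\delta r}-1)|q(j)|\le e^{\delta r/2}e^{\delta j/2}$. Since $e^{\delta r}\ge2/\epsilon\ge4$,
\[
e^{-\delta j}q(j)^2\le\frac{e^{\delta r}}{(e^{\delta r}-1)^2}\le2e^{-\delta r}\le\epsilon .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:clean}
The clean event satisfies $\P(\mathcal{E})\ge1-\epsilon$.
\end{lemma}

\begin{proof}
The exploration schedule is fixed in advance. So each $\bar F(A,b)$ is the average of $m$ independent variables in $[0,1]$ with mean $F(A,b)$. By Hoeffding's inequality and the choice of $m$,
\[
\P\big(|\bar F(A,b)-F(A,b)|>\mathrm{rad}\big)\le2\exp(-2m\epsilon^2/\Lambda^2)\le\epsilon/|\mathcal{A}| .
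\]
A union bound over $\mathcal{A}$ completes the proof.
\end{proof}

\end{document}
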